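# A sharp sampling threshold for weak-form estimation of an unknown decay rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak-form losses are a standard remedy for noise when a differential equation is learned from samples. For $\dot x=\lambda x$, the analysis of weak formulation-based GENERIC networks (WGFINNs) gives an error proportional to the noise level $\sigma$, using a test function built from the unknown $\lambda$. We study whether this rate survives when one knows only that $\lambda\in[-\Lambda_2,-\Lambda_1]\subset(-\infty,0)$. One trajectory is sampled with a fixed step $h$ under independent Gaussian noise, and $\sigma\to0$. The test functions are chosen before the data are seen, but their number, shapes and supports are arbitrary.

An error $O(\sigma)$ is attainable if $\cosh(\Lambda_2h)-\cosh(\Lambda_1h)<2$. If this difference exceeds 2, every choice has worst-case error at least $c\sigma^{1-\gamma}$ for some $\gamma>0$, although the data determine $\lambda$ to within $O(\sigma)$. For equally spaced translates of one test function, we compute the optimal exponent of $\sigma$ exactly and show that it is below one for every $h$. On $n+1$ noise-free samples, many test functions are no better than one, and the optimal worst-case error tends to $(\Lambda_2-\Lambda_1)/(2n+2)$ as $h\to\infty$.

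**Key words.** weak formulation, parameter estimation, lower bounds, harmonic measure, rational approximation

## 1. Introduction

Learning a differential equation from measurements requires some way of handling derivatives of noisy data. The weak formulation moves them onto test functions. The idea goes back to modulating functions [2] and now underlies methods for sparse regression [3], parameter estimation [4] and kernel regression [5]. Park, Hashim, Cheung, Choi and Shin [1] combine it with thermodynamically structured neural networks to obtain WGFINNs.

Much of the theory concerns fine sampling. Consistency of weak-form estimators as the data become dense is studied in [6, 7], and convergence of multistep losses on exact data in [8]. At a fixed step, quadrature error competes with noise. Tran and Bortz [9] select the support of a translated test function by estimating the quadrature error from the data.

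For $\dot x=\lambda x$, the authors of [1] remove the quadrature error altogether. Their Theorem 4.2 gives conditions under which the error is of the order of the noise level. Their Theorem 4.3 gives a three-node test function whose estimator converges to $\lambda$ as the support grows.

Yet the fifth condition of that Theorem 4.2 and the test function of Theorem 4.3 both depend on $\lambda$. One might hope to recover the same conclusions by using many test functions that together cover a range of rates. To our knowledge, no earlier result decides this, or bounds the error at a fixed step from below over all test functions.

The present work treats this question for decaying solutions of the same scalar equation, with Gaussian noise and test functions that depend on neither $\lambda$ nor the data. There are three results.

- An error linear in the noise is attainable below an explicit critical step and impossible above it (Theorem 3.1).
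- For equally spaced translates of one function, the design used in the experiments of [1], the linear rate is impossible at every step. We find the exact exponent that replaces it (Theorem 3.2).
- With a fixed number of nodes, enlarging the support does not give convergence. We find the exact noise-free error floor (Theorem 3.3).

The proofs draw on classical ideas. Harmonic measure governs the stability of analytic continuation [10], and a related transition between parametric and slower rates occurs in population recovery [11]. Our upper bounds use interpolation series [12] and multipoint Padé approximation of Markov functions [13]; see also [14]. The main new step is the lower bound in Theorem 3.1. Its contour argument was suggested by the cross theorem for separately analytic functions [15] and by positive commutator estimates [16].

Section 2 sets up the problem. Section 3 states and discusses the theorems, Section 4 gives examples, and Section 5 concludes. The theorems are proved in Appendix A.

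## 2. Problem setup and preliminary

Fix $0<\Lambda_1<\Lambda_2$ and a step $h>0$. Let $\dot x=\lambda x$ with $\lambda\in I=[-\Lambda_2,-\Lambda_1]$. At the times $t_k=t_0+kh$ we observe
$$y_k=e^{\lambda kh}+\sigma\xi_k,\qquad k=0,1,2,\dots,\tag{2.1}$$
where the $\xi_k$ are independent standard normal variables. A different known amplitude only rescales $\sigma$. Put
$$z=e^{\lambda h}\in E:=[\alpha,\beta]=[e^{-\Lambda_2h},e^{-\Lambda_1h}].$$

### 2.1. Weak formulation-based loss function

For compactly supported test functions $\phi_1,\dots,\phi_J$ and quadrature weights $w_k$, the loss of [1] is, up to a constant factor,
$$\mathcal L(\theta)=\sum_{j=1}^J\Big(\sum_kw_k\big(\dot\phi_j(t_k)+\theta\phi_j(t_k)\big)y_k\Big)^2.$$
Define the polynomials
$$A_j(z)=\sum_kw_k\phi_j(t_k)z^k,\qquad B_j(z)=-h\sum_kw_k\dot\phi_j(t_k)z^k.$$
We identify a power series with its coefficient vector, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean pairing and norm. Thus $\langle A,y\rangle=A(z)+\sigma\langle A,\xi\rangle$. The minimizer $\hat\theta$ of $\mathcal L$ satisfies
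$$h\hat\theta=\frac{\sum_j\langle A_j,y\rangle\langle B_j,y\rangle}{\sum_j\langle A_j,y\rangle^2}.\tag{2.2}$$
A zero denominator counts as a failure.

### 2.2. Test functions

A *design* is a finite list of pairs $(A_j,B_j)$ of real polynomials. Every design comes from smooth test functions, because values and derivatives at the nodes can be prescribed independently, as in [1, Theorem 4.3]. A design may depend on $I$, $h$ and $\sigma$.

A *sliding design* has the form $(z^{jd}A,z^{jd}B)$, $0\le j<J$, for some integers $d,J\ge1$. This describes equally spaced translates of one test function under the trapezoidal rule. Linear multistep residual losses are also sliding designs. In particular, the strong-form Euler loss has $A=1$, $B=z-1$ and $d=1$.

A design has *accuracy* $\epsilon$ if
$$\Pr\nolimits_\lambda\big(|\hat\theta-\lambda|\le\epsilon\big)\ge\tfrac34\qquad\text{for every }\lambda\in I.$$
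Let $\mathcal R(\sigma)$ be the infimum of the accuracies of all designs, and $\mathcal R_{\rm sl}(\sigma)$ the infimum over sliding designs.

The noise-free sequence in (2.1) is a Lipschitz function of $\lambda\in I$ with values in $\ell^2$. Hence two rates separated by a small multiple of $\sigma$ give laws at total variation distance less than $1/2$. For small $\sigma$, every estimator therefore satisfies
$$\epsilon\ge c\sigma.\tag{2.3}$$
The estimator $h^{-1}\log|y_1/y_0|$ attains this order for every $h$. Any slower rate is thus caused by the loss function.

### 2.3. Two potential-theoretic constants

We use standard potential theory [17]. Let $\mathbb D$ be the unit disc and $\hat{\mathbb D}=\mathbb D\setminus(-1,0]$, with Green functions $G$ and $\hat G$.

Let $\omega$ be the continuous function on $\overline{\mathbb D}$ that is harmonic in $\mathbb D\setminus E$, equals 1 on $E$, and vanishes on the unit circle. It is the $G$-potential of a positive measure on $E$. Put
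$$\omega_0=\omega(0),\qquad\Gamma=\cosh(\Lambda_2h)-\cosh(\Lambda_1h).$$

Let $\mu$ be the positive measure on $E$ whose potential $\hat U=\int\hat G(\cdot,\zeta)\,d\mu(\zeta)$ equals 1 on $E$. Put
$$U=\int G(\cdot,\zeta)\,d\mu(\zeta),\qquad\tau=\max_EU.$$
Both $U$ and $\hat U$ are continuous on $\overline{\mathbb D}$ and vanish on the circle. Moreover, $\hat U=0$ on $[-1,0]$, and $U-\hat U$ is harmonic in $\hat{\mathbb D}$.

We also use the coordinates $u=-\log z$ and $\kappa=\sinh(u/2)$, with $u_i=\Lambda_ih$ and $\kappa_i=\sinh(u_i/2)$.

**Proposition 2.1.** *The numbers $\omega_0-\frac12$ and $\Gamma-2$ have the same sign. If $K$ is the complete elliptic integral of the first kind with modulus $\kappa_1/\kappa_2$, then*
$$\tau=1+\frac1{\pi K}\int_{u_1}^{u_2}\log\left(\frac{\cosh\frac{u_2+u}4}{\cosh\frac{u_2-u}4}\right)\frac{\coth(u/2)\,du}{\sqrt{(1-\kappa_1^2/\kappa^2)(1-\kappa^2/\kappa_2^2)}}>1.\tag{2.4}$$
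*For fixed $I$, we have $\tau=1+O(h^2)$ as $h\to0$, and $\tau\sim(\Lambda_2^2-\Lambda_1^2)h^2/(2\pi^2)$ as $h\to\infty$.*

*Proof.* The map $(z+1/z)/2$ sends $\mathbb D\setminus E$ onto the complement of $[-1,1]\cup[\cosh u_1,\cosh u_2]$, and sends $0$ to $\infty$. If $\Gamma=2$, the two intervals have equal length, so $\omega_0=1/2$ by symmetry. By the maximum principle, $\omega_0$ increases strictly with $u_2$. This proves the first claim.

The coordinate $\kappa$ maps $\hat{\mathbb D}$ onto the right half-plane. There
$$\hat U=\frac{\kappa_2}K\operatorname{Re}\int_0^\kappa\frac{dv}{\sqrt{(\kappa_1^2-v^2)(\kappa_2^2-v^2)}},\qquad d\mu=\frac{\kappa_2\,d\kappa}{\pi K\sqrt{(\kappa^2-\kappa_1^2)(\kappa_2^2-\kappa^2)}}.$$
The first formula has the required boundary values, and the second follows from the jump of its normal derivative. On $E\times E$,
$$G-\hat G=\log\left|\frac{\sinh\frac{u+u'}2}{\sinh\frac{u-u'}2}\right|-\log\left|\frac{\kappa+\kappa'}{\kappa-\kappa'}\right|=2\log\frac{\cosh\frac{u+u'}4}{\cosh\frac{u-u'}4}.$$
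This kernel is continuous, positive and increasing in $u$, which gives (2.4).

As $h\to0$, the kernel is $O(h^2)$ and the mass of $\mu$ stays bounded. As $h\to\infty$, we have $K\to\pi/2$ and $\coth(u/2)\to1$, and the logarithm in (2.4) is $u/2+O(1)$. The inverse square root differs from 1 by a function with bounded integral, since $\kappa/\kappa'\le e^{(u-u')/2}$ for $u<u'$. The asymptotic formula follows. $\square$

## 3. Analysis: Limits of parameter estimation

In Sections 3.1 and 3.2, $I$ and $h$ are fixed and $\sigma\to0$. Constants may depend on $I$ and $h$.

### 3.1. Arbitrary test functions

**Theorem 3.1.**

1. *If $\Gamma<2$, then $c\sigma\le\mathcal R(\sigma)\le C\sigma$. The upper bound is attained with $O(\log\log(1/\sigma))$ test functions on $O(\log(1/\sigma))$ samples.*
2. *If $\Gamma=2$, then $\mathcal R(\sigma)=\sigma^{1+o(1)}$.*
3. *If $\Gamma>2$, there is $\gamma>0$ such that*
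$$c\,\sigma^{1-\gamma}\le\mathcal R(\sigma)\le\sigma^{2(1-\omega_0)+o(1)}.$$

*Proof.* See Appendix A.2. $\square$

Since $\Gamma$ increases from 0 to $\infty$ with $h$, each interval $I$ has exactly one critical step.

The threshold can be explained informally. The estimator must approximate $\log z$ on $E$, and $\log z$ has a branch point at 0. In a suitable expansion, the $l$-th basis function has size $\varrho^{2l}$ on $E$, with $\varrho<1$, and its coefficient has size about $\varrho^{-2\omega_0l}$. The numerator of (2.2) lets us split each term into two factors, so that each factor damps the noise in the other. The remaining noise is about $\sigma\varrho^{(1-2\omega_0)l}$, which is summable when $\omega_0<1/2$. The lower bound shows that no choice of numerator and denominator moves this threshold.

### 3.2. Translates of one test function

**Theorem 3.2.** *For every $h>0$,*
$$\mathcal R_{\rm sl}(\sigma)=\sigma^{2/(1+\tau)+o(1)},$$
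*and a single test function attains this rate. For arbitrary designs, $\mathcal R(\sigma)\ge\sigma^{2/\tau+o(1)}$.*

*Proof.* See Appendix A.3. $\square$

Since $\tau>1$, no tuning of shape, support or overlap gives a sliding design an error linear in $\sigma$. For $\Gamma\le2$, test functions of different shapes are therefore better than translates by a power of $\sigma$.

The loss is mild under fine sampling, where the sliding exponent is $1-O(h^2)$. Under coarse sampling it is severe for every design. As $h\to\infty$, both exponents in Theorem 3.2 are asymptotic to
$$\frac{4\pi^2}{(\Lambda_2^2-\Lambda_1^2)h^2}.\tag{3.1}$$

### 3.3. A fixed number of nodes

Now let $y_k=e^{\lambda(k-k_0)h}+\sigma\xi_k$ for $0\le k\le n$, so that the amplitude is normalized at an arbitrary node $k_0\in\{0,\dots,n\}$. Designs then have degree at most $n$. Define
$$\mathcal E_n=\frac1h\min_{A,B}\max_{z\in E}\left|\log z-\frac{B(z)}{A(z)}\right|,$$
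where $A,B$ are real polynomials of degree at most $n$ and $A$ has no zero on $E$.

**Theorem 3.3.** *For $\sigma=0$, the best accuracy of a design on these nodes is exactly $\mathcal E_n>0$, and one test function attains it. For every $\sigma\ge0$, the accuracy of every such design is at least $c_0\mathcal E_n$, where $c_0>0$ is an absolute constant. Furthermore,*
$$\lim_{h\to\infty}\mathcal E_n=\frac{\Lambda_2-\Lambda_1}{2(n+1)}.$$

*Proof.* See Appendix A.4. $\square$

Theorem 4.3 of [1] corresponds to $n=2$, $k_0=1$ and support length $2h$. There the error tends to zero as the support grows. Without knowledge of $\lambda$, the best worst-case error tends to one sixth of the length of $I$, even on exact data.

## 4. Examples

### 4.1. Two bodies exchanging heat

Consider $\dot e_1=-\dot e_2=\frac\lambda2(e_1-e_2)$ with $e_1,e_2>0$. This is a GENERIC system with energy $e_1+e_2$, entropy $\log e_1+\log e_2$, zero Poisson matrix, and friction matrix $-\frac\lambda2e_1e_2vv^\top$, where $v=(1,-1)^\top$.

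With equal state weights, the weak-form loss depends on the rate only through the residual of $x=e_1-e_2$, which solves $\dot x=\lambda x$. The lower bounds therefore apply to this thermodynamic model even when everything except the conductivity is known.

For $I=[-2,-1]$, the critical step solves $\cosh h=3/2$, so $h\approx0.962$.

### 4.2. A bound on the fastest rate

If
$$\Lambda_2h\le2\log(1+\sqrt2)\approx1.763,$$
then $\cosh(\Lambda_2h)\le3$, and the linear rate is attainable for every $\Lambda_1\in(0,\Lambda_2)$. For any larger value of $\Lambda_2h$, it fails once $\Lambda_1$ is small enough. This constant is thus the exact sampling limit in terms of the fastest decay rate alone.

## 5. Conclusion

For a scalar decaying system and test functions fixed in advance, we located the step above which a weak-form error linear in the noise becomes impossible. We also found the optimal exponent for sliding designs and the exact noise-free error on a fixed set of nodes.

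For arbitrary designs, the exact exponent when $\Gamma>2$ remains open, although (3.1) gives its asymptotics. We do not know whether $\mathcal R(\sigma)=O(\sigma)$ when $\Gamma=2$. Our constructions serve to prove sharpness, and their test functions need not be well resolved by the grid. The lower bounds do not cover test functions or weights computed from the data, as in [4, 9]. They show that above the threshold, weak-form least squares needs such adaptation to reach the statistical rate.

## Appendix A. Proofs of the parameter estimation results

Throughout, $\log$ is the principal branch. Constants $c,C$ may depend on $I$, $h$ and auxiliary objects fixed in a proof. They never depend on $\sigma$, the design, or the parameter $L$ below.

### A.1. Auxiliary lemmas

For a design, let $\mathbf x(z)=(1,z,z^2,\dots)^\top$, truncated at the largest degree used, and put
$$\mathbf Q=\sum_jA_jA_j^\top,\qquad\mathbf P=\tfrac12\sum_j(A_jB_j^\top+B_jA_j^\top).$$
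Define $Q(z,z')=\mathbf x(z)^\top\mathbf Q\,\mathbf x(z')$, and define $P(z,z')$ likewise. Set
$$p(z)=P(z,z)+\sigma^2\operatorname{tr}\mathbf P,\qquad q(z)=Q(z,z)+\sigma^2\operatorname{tr}\mathbf Q,\qquad\tilde q(z)=Q(z,\bar z)+\sigma^2\operatorname{tr}\mathbf Q.$$
Then $|q|\le\tilde q$, and $q=\tilde q\ge0$ on the real axis. Since $\tilde q$ is a sum of squared moduli of polynomials, $\tilde q\,e^v$ is subharmonic wherever $v$ is harmonic.

**Lemma A.1.** *There is an absolute constant $C_0$ with the following property. If a design has accuracy $\epsilon$ and $\eta\ge C_0h\epsilon$, then for all $z\in E$ and $s=\log z$ we have $q(z)>0$ and*
$$|p(z)-sq(z)|\le\eta q(z),\tag{A.1}$$
$$\sigma\|(\mathbf P-s\mathbf Q)\mathbf x(z)\|\le\eta q(z),\tag{A.2}$$
$$\sigma^2\|\mathbf P-s\mathbf Q\|_F\le\eta q(z).\tag{A.3}$$

*Proof.* Let $X=y^\top(\mathbf P-s\mathbf Q)y$ and $Y=y^\top\mathbf Qy\ge0$. With probability at least $3/4$, we have $Y>0$ and $|X|\le h\epsilon Y$. Hence $q(z)=\mathbb EY>0$, and Markov's inequality gives $\Pr(|X|\le4h\epsilon q(z))\ge1/2$.

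The Carbery–Wright inequality [18] states that a nonzero polynomial $X$ of degree at most two in independent standard normal variables satisfies $\Pr(|X|\le t\sqrt{\mathbb EX^2})\le C\sqrt t$, with $C$ absolute. Therefore $\sqrt{\mathbb EX^2}\le C_0h\epsilon q(z)$. It remains to note that
$$\mathbb EX^2=(p-sq)^2+4\sigma^2\|(\mathbf P-s\mathbf Q)\mathbf x\|^2+2\sigma^4\|\mathbf P-s\mathbf Q\|_F^2.\qquad\square$$

Except in Appendix A.4, we take $\eta=\max(C_0h\epsilon,\sigma)$. By (2.3), $\eta\le C\epsilon$, so it suffices to bound $\eta$ from below. We may assume that $\eta$ is smaller than any fixed constant. For $\beta<r<1$, let
$$\mathcal N_r=\max_{|z|\le r}\big(|p(z)|+\tilde q(z)\big).$$

**Lemma A.2.** *Fix distinct $z_1,z_2\in E$ and put $\bar q=q(z_1)+q(z_2)$. Then $\mathcal N_r\le C\eta\sigma^{-2}\bar q$. For sliding designs, $\mathcal N_r\le C\eta^2\sigma^{-2}\bar q$.*

*Proof.* The trace terms in $p$ and $\tilde q$ do not depend on $z$, and $|p(z_1)|\le Cq(z_1)$ by (A.1). Since $\sigma\le\eta\le1$, it is enough to prove the bounds for $|P|+|Q|$ on $|z|,|z'|\le r$. The first bound follows from (A.3) at $z_1$ and $z_2$.

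For a sliding design, write $B=s_0A+B^\perp$ with $\langle A,B^\perp\rangle=0$. Let
$$T=\sigma^2J\|A\|^2,\qquad k(\zeta)=\sum_{j<J}\zeta^{jd}=\frac{1-\zeta^{Jd}}{1-\zeta^d}.$$
Then $\sigma^2\operatorname{tr}\mathbf Q=T$ and $\sigma^2\operatorname{tr}\mathbf P=s_0T$. Also $c\le|k|\le C$ on $|\zeta|\le r$, uniformly in $J$ and $d$.

Choose $z\in\{z_1,z_2\}$ such that $s=\log z$ satisfies $|s-s_0|\ge\frac12|\log(z_1/z_2)|$. Write $p,q$ for the values at this point, and put $g=B(z)+(s_0-2s)A(z)$. As a polynomial in $z'$, the vector in (A.2) is
$$\tfrac12k(zz')\big(A(z)B^\perp(z')+gA(z')\big).$$
Parseval's identity therefore gives
$$|A(z)|\,\|B^\perp\|+|g|\,\|A\|\le C(\eta/\sigma)q.\tag{A.4}$$
We claim that
$$|s-s_0|\,\|A\|\le C(\eta/\sigma)|A(z)|.\tag{A.5}$$

Suppose first that $|q-2T|\ge q/2$. Direct substitution gives
$$k(z^2)A(z)g=(p-sq)+(s_0-s)(q-2T).$$
By (A.1), $|A(z)g|\ge c|s-s_0|q$ for small $\eta$. Now (A.4) implies (A.5).

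Otherwise $q/4<T<3q/4$, and so $A(z)^2\ge cq$. The matrix $\mathbf P-s\mathbf Q$ has rank at most $2J$. By (A.3),
$$|s-s_0|\,T=\sigma^2|\operatorname{tr}(\mathbf P-s\mathbf Q)|\le\sqrt{2J}\,\eta q.$$
Since $\|A\|=\sigma^{-1}\sqrt{T/J}$, (A.5) follows again.

We have $1+|s_0|\le C|s-s_0|$ and $A(z)^2\le q$. Hence (A.4) and (A.5) yield $\|A\|(\|A\|+\|B\|)\le C(\eta/\sigma)^2q$. Together with $|k|\le C$, this bounds $P$ and $Q$. $\square$

The next lemma shows that accuracy on $E$ forces $q$ to be small on the branch cut.

**Lemma A.3.** *Let $W$ be either $\omega$ or $U$. For all $L\ge0$,*
$$\int_{-r}^0qe^{LW}dx\le C\eta\max_E\big(qe^{LW}\big)+C\mathcal N_r\max_{|z|=r}e^{LW}.$$

*Proof.* Write $W=\int G(\cdot,\zeta)\,d\nu(\zeta)$. A bounded change of $L$ only affects $C$, so we may assume that $L\nu(E)$ is an integer. Then
$$f(z)=\exp\Big(L\int\log\frac{1-\zeta z}{\zeta-z}\,d\nu(\zeta)\Big)$$
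is positive on $(-1,\alpha)$ and continues to a single-valued holomorphic function on $\mathbb D\setminus E$, with $|f|=e^{LW}$.

Apply Cauchy's theorem to $(p-q\log z)f$ on $\{|z|<r\}\setminus([-r,0]\cup E)$. The two sides of $[-r,0]$ contribute $2\pi\int_{-r}^0qe^{LW}dx$ in modulus. The singularity at 0 is logarithmic and contributes nothing. A contour shrinking to $E$ is bounded by the first term on the right, by (A.1). The circle is bounded by the second term. $\square$

**Lemma A.4.** *Let $D$ be the interior of an analytic Jordan curve $\Sigma$, with $D\cap\mathbb R=(z_-,z_+)\supset E\cup\{0\}$. Let $f\ge0$ be continuous on $\overline D$ and subharmonic in $D\setminus(z_-,0]$. Then*
$$\max_Ef\le C\int_{z_-}^0f(x)|x|^{-1/2}dx+C\int_\Sigma f\,|dz|.$$

*Proof.* For $z\in E$, bound $f(z)$ by its integral against harmonic measure of the slit domain. On $\Sigma$, this measure is dominated by harmonic measure of $D$, which has a bounded density. On the slit, it is dominated by harmonic measure of $\mathbb C\setminus(-\infty,0]$, whose density is $\sqrt z/\big(\pi\sqrt{|x|}(z+|x|)\big)$. $\square$

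**Discretization.** For a positive measure $\nu$ on $E$ and an integer $m$, put $L=m/\nu(E)$. Choose nodes $\zeta_1,\dots,\zeta_m\in E$ so that $L^{-1}\sum_i\delta_{\zeta_i}\to\nu$ weakly as $m\to\infty$. Potentials of continuous kernels then converge uniformly on compact sets. If $\mathcal G\in\{G,\hat G\}$ and the $\mathcal G$-potential of $\nu$ equals 1 on $E$, then
$$\min_{z\in E}\sum_i\mathcal G(z,\zeta_i)\ge L(1-o(1)).\tag{A.6}$$
To see this, use the continuous kernel $\min(\mathcal G,M)$, and then let $M\to\infty$ by Dini's theorem. The associated Blaschke product is
$$b(z)=\prod_i\frac{z-\zeta_i}{1-\zeta_iz},\qquad-\log|b|=\sum_iG(\cdot,\zeta_i).$$

### A.2. Proof of Theorem 3.1

Let $\Psi$ map an annulus $\{\rho_1<|w|<1/\rho_1\}$ conformally onto $\mathbb D\setminus E$, with the inner circle corresponding to $E$. By symmetry, we may choose $\Psi$ to commute with conjugation, preserve the sign of the imaginary part, and map $(-1/\rho_1,-\rho_1)$ increasingly onto $(-1,\alpha)$. It extends continuously to the closed annulus, and
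$$\omega(\Psi(w))=\frac12+\frac{\log|w|}{2\log\rho_1}.\tag{A.7}$$
Define $\rho_0$ by $\Psi(-\rho_0)=0$. Note that $\omega\le\omega_0$ on $(-1,0]$.

**Lower bound for $\Gamma>2$.** Here $\omega_0>1/2$, so $\rho_0<1$. Fix $\rho\in(\rho_0,1)$. The curve $\Sigma=\Psi(\{|w|=\rho\})$ is a level set $\{\omega=t\}$ with $1/2<t<\omega_0$. It meets the real axis at two points, $z_-<0$ and $z_+>\beta$.

Write $w^*=\rho^2/w$. For $\rho_1\le|w|\le\rho$, we have
$$\rho\le|w^*|\le\rho^2/\rho_1<1/\rho_1.$$
We can therefore fix $r\in(\beta,1)$ such that $|\Psi(w^*)|<r$ for all these $w$, and such that $2\omega\le2t-1$ on $|z|=r$. Rescale the design so that $\max_Eq=1$.

*Step 1: the cut.* Apply Lemma A.3 with $W=\omega$ and $e^L=\sigma^{-2}$, and bound $\mathcal N_r$ by Lemma A.2. After multiplying by $\sigma^{2t}$, we obtain
$$\int_{-r}^0q\,\sigma^{-2(\omega-t)}dx\le C\eta\sigma^{2t-2}+C\eta\sigma^{-1}\le C\eta/\sigma.\tag{A.8}$$

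*Step 2: the curve $\Sigma$.* Let $V(z,z')=P(z,z')-Q(z,z')\log z$ and
$$\Phi(w)=V\big(\Psi(w),\Psi(w^*)\big)\,\frac{w-w^*}{w}.$$
This function is holomorphic in $\{\rho_1<|w|<\rho\}\setminus[-\rho,-\rho_0]$, with at most a logarithmic singularity at $-\rho_0$. We examine the three parts of the boundary.

On $|w|=\rho_1$, the first argument of $V$ lies in $E$ and the second has modulus less than $r$. Hence $|\Phi|\le C\eta/\sigma$ by (A.2).

On the slit, $z=\Psi(w)$ and $z'=\Psi(w^*)$ both lie in $[-r,0]$. By (A.7), $\omega(z)+\omega(z')=2t$. The jump of $\Phi$ is at most $C|Q(z,z')|$ in modulus. Since $\mathbf Q$ is positive semidefinite,
$$2|Q(z,z')|\le2\sqrt{q(z)q(z')}\le q(z)\sigma^{-2(\omega(z)-t)}+q(z')\sigma^{-2(\omega(z')-t)}.$$
Both $z$ and $z'$ are monotone functions of $w$ with derivatives bounded away from zero. By (A.8), the slit contributes at most $C\eta/\sigma$.

On $w=\rho e^{i\vartheta}$, we have $\Psi(w^*)=\bar z$, where $z=\Psi(w)$. The number $P(z,\bar z)$ is real because $\mathbf P$ is real and symmetric. Therefore
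$$\operatorname{Im}\oint_{|w|=\rho}\Phi\,dw=2\rho\int_{-\pi}^{\pi}Q(z,\bar z)\,\arg z\,\sin\vartheta\,d\vartheta.$$
The factors $\arg z$ and $\sin\vartheta$ have the same sign. Since $\Psi$ is conformal near this circle,
$$|\arg z|\ge|\operatorname{Im}z|\ge c|\sin\vartheta|,\qquad|\sin\vartheta|\ge c|z-z_-||z-z_+|.$$

By Cauchy's theorem, the outer integral is bounded by the other two contributions. Also $\sigma^2\operatorname{tr}\mathbf Q\le1\le\eta/\sigma$. Hence
$$\int_\Sigma\tilde q(z)\,|z-z_-|^2|z-z_+|^2\,|dz|\le C\eta/\sigma.\tag{A.9}$$

*Step 3: return to $E$.* Let $v$ solve the Dirichlet problem in $\{\omega>t\}\setminus(z_-,0]$ with boundary values $2(\omega-t)$. These values vanish on $\Sigma$ and are positive on the slit, so $\gamma:=\min_Ev>0$. Apply Lemma A.4 to
$$f=\tilde q\,\sigma^{-v}\,|z|^{1/2}|z-z_-|^2|z-z_+|^2.$$
Its two integrals are bounded by (A.8) and (A.9). At a point of $E$ where $q=1$, we obtain $\sigma^{-\gamma}\le C\eta/\sigma$. Thus $\eta\ge c\sigma^{1-\gamma}$.

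**Upper bounds.** Now let $\Gamma$ be arbitrary. Fix $\omega_0<t'<t<1$ with $t\ne1/2$, and let $\Sigma=\{\omega=t'\}$. The logarithm is holomorphic on and inside $\Sigma$.

Discretize the measure whose potential is $\omega$. By (A.6) and uniform convergence on $\Sigma$, a sufficiently large fixed $m$ gives a Blaschke product with
$$\varrho:=\max_E|b|<1,\qquad\min_\Sigma|b|\ge\varrho^t.$$
Define
$$g_l(z)=\frac1{2\pi i}\oint_\Sigma\frac{b(w)^2-b(z)^2}{w-z}\,\frac{\log w}{b(w)^{2l+2}}\,dw.$$
These functions have real Taylor coefficients and satisfy $|g_l|\le C\varrho^{-2tl}$ on $|z|\le\beta^{-1/2}$. Summing the geometric series and using Cauchy's formula gives
$$\Big|\log z-\sum_{l<n}b(z)^{2l}g_l(z)\Big|\le C\varrho^{2(1-t)n}\qquad(z\in E).$$

Choose $n$ with $\varrho^n\le\sigma<\varrho^{n-1}$. If $t<1/2$, fix $a\in(2t,1)$. If $t>1/2$, put $a=1$. Partition $\{0,\dots,n-1\}$ into consecutive blocks $S_j$, each as long as possible subject to $k_j:=\min S_j\ge a\max S_j$. For $a<1$ there are $O(\log n)$ blocks. Put
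$$F_j=b^{k_j},\qquad H_j=\sum_{l\in S_j}b^{2l-k_j}g_l.$$
Then $\|F_j\|=1$ and $\|H_j\|\le C\sum_{l\in S_j}\varrho^{-2tl}$. On $E$, we have $|F_j|\le\varrho^{k_j}$ and $|H_j|\le C\sum_{l\in S_j}\varrho^{(1-2t)l}$. Expanding in powers of the noise,
$$\mathbb E\Big|\sum_j\langle F_j,y\rangle\langle H_j,y\rangle-\log z\Big|\le C\Big(\varrho^{2(1-t)n}+\sigma\sum_{l<n}\varrho^{(a-2t)l}+\sigma^2\varrho^{-2tn}\Big)\le C\sigma^{\min(1,\,2-2t)}.$$

The functions $F_j,H_j$ are bounded by $C^n$ on $|z|\le\beta^{-1/2}$. Replace them by Taylor polynomials of degree $O(n)$ that are within $\sigma^4$ of them on $\overline{\mathbb D}$. This changes the last expectation by at most $Cn\sigma^{4-2t}\le C\sigma$.

Take the design consisting of $(1,0)$ and the pairs $(\sigma^{1/2}F_j,\sigma^{-1/2}H_j)$. The numerator in (2.2) is the sum just estimated. The denominator $y_0^2+\sigma\sum_j\langle F_j,y\rangle^2$ is within $C\sigma$ of 1 in $L^1$. By Markov's inequality, the design has accuracy $C\sigma^{\min(1,2-2t)}$.

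If $\Gamma<2$, choose $t<1/2$. Otherwise let $t\downarrow\omega_0$. Together with (2.3), this proves the theorem. $\square$

### A.3. Proof of Theorem 3.2

**Lower bounds.** Fix a small $\delta>0$, and choose $r$ such that $U\le\delta$ on $|z|=r$. For $L\ge0$, put $\Xi=\max_Eqe^{L(U-1)}$.

Apply Lemma A.4 on $\{|z|<r\}$ to $\tilde q\,e^{L(U-\hat U)}|z|^{1/2}$, and then apply Lemma A.3 with $W=U$. Since $\hat U$ equals 1 on $E$ and 0 on the cut,
$$\Xi\le C\int_{-r}^0qe^{LU}dx+C\mathcal N_re^{\delta L}\le C_1\eta e^L\,\Xi+C\mathcal N_re^{\delta L}.$$
Take $e^L=1/(2C_1\eta)$ and absorb the first term. This gives
$$q(z)\le C\mathcal N_r\,\eta^{U(z)-1-\delta}\qquad(z\in E).$$

Fix two distinct points of $E$ at which $U\ge\tau-\delta$. Add the inequalities at these points and use Lemma A.2. After cancelling $\bar q>0$, we find $\eta^{\tau-2\delta}\ge c\sigma^2$ for all designs, and $\eta^{1+\tau-2\delta}\ge c\sigma^2$ for sliding designs. Let $\delta\downarrow0$.

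**Upper bound.** Discretize $\mu$ with $m$ nodes $\zeta_i$, and let $L=m/\mu(E)$. In this part, constants are independent of $m$.

The coordinate $\chi=(z+1/z)/2=\cosh u$ maps $\hat{\mathbb D}$ onto $\mathbb C\setminus(-\infty,1]$. Let $w(x)=|x^2-1|^{1/2}$ and $d\nu=dx/w(x)$ on $(-\infty,1]$. Then
$$\int\frac{d\nu(x)}{\chi-x}=\int_0^\pi\frac{d\vartheta}{\cosh u-\cos\vartheta}+\int_0^\infty\frac{dv}{\cosh u+\cosh v}=\frac{\pi+u}{\sinh u}.$$

*Step 1: construction.* Let $\Pi(x)=\prod_i(x-\chi(\zeta_i))$. Let $\mathcal V$ be the space of functions $\varphi/\Pi$ with $\varphi$ a real polynomial of degree at most $m$. Let $\mathcal V_0$ be the subspace with $\deg\varphi<m$. By counting dimensions, there is $R\in\mathcal V$ with
$$\int RS\,d\nu=0\quad(S\in\mathcal V_0),\qquad\int\frac{R(x)^2}{2-x}\,d\nu(x)=1.$$
Put $F(\chi)=\int R(x)(\chi-x)^{-1}d\nu(x)$. For $S\in\mathcal V$, the divided difference $(S(\chi)-S(x))/(\chi-x)$ lies in $\mathcal V_0\otimes\mathcal V_0$. Consequently,
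$$S(\chi)F(\chi)=\int\frac{R(x)S(x)}{\chi-x}\,d\nu(x)\qquad(S\in\mathcal V),\tag{A.10}$$
and $R_1(\chi):=R(\chi)(\pi+u)/\sinh u-F(\chi)$ belongs to $\mathcal V_0$.

Define
$$A=b\,R(\chi),\qquad B=\pi A-b\,R_1(\chi)\sinh u,$$
where $\sinh u=(1-z^2)/(2z)$. These are real rational functions of $z$ without poles in $\overline{\mathbb D}$. Indeed, $b$ cancels the poles at the $\zeta_i$, and $R_1(\chi)=O(z)$ at 0. By construction,
$$B-A\log z=b\,F(\chi)\sinh u.\tag{A.11}$$

*Step 2: norms.* We have $\|A\|^2=\pi^{-1}\int_{-1}^1R^2d\nu\le C$.

Split the integral defining $F$ at $x=-2$. The part over $(-\infty,-2)$ is bounded on $[-1,1]$ by the Cauchy–Schwarz inequality. The other part is the Cauchy transform of $(R/w)\mathbf 1_{[-2,1]}$, which has bounded norm in $L^2(w\,dx)$.

The Hilbert transform is bounded on $L^2$ with any Muckenhoupt $A_2$ weight [19]. The function $\min(w,2)$ is such a weight and equals $w$ on $[-2,1]$. Hence
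$$\int_{-1}^1|F(x\pm i0)|^2w(x)\,dx\le C.$$
This bounds the right side of (A.11) in $L^2$ of the unit circle. Thus $\|B\|\le C$.

*Step 3: size on $E$.* Let
$$\hat b=\prod_i\frac{\kappa-\kappa(\zeta_i)}{\kappa+\kappa(\zeta_i)},\qquad S=\tfrac12\big(\hat b+1/\hat b\big),$$
so that $-\log|\hat b|=\sum_i\hat G(\cdot,\zeta_i)$. Since $S$ is even in $\kappa$ and $\chi=1+2\kappa^2$, it belongs to $\mathcal V$ as a function of $\chi$. We have $|S|\le1$ on $(-\infty,1]$, and $|S|\ge1/(2|\hat b|)$ on $E$.

For $z\in E$ and $x\le1$, the quantities $\chi-x$ and $2-x$ are comparable. Applying (A.10) to $S$ gives $|F|\le C|\hat b|$. Applying it to $R$ gives $RF\ge c$, and hence $|R|\ge c/|\hat b|$.

Now use (A.6), (A.11) and the continuity of $G-\hat G$ on $E\times E$. Uniformly on $E$, with the nodes included by continuity,
$$|A|\ge c|b/\hat b|\ge e^{-L(\tau-1+o(1))},\qquad|B/A-\log z|\le C|\hat b|^2\le e^{-L(2-o(1))}.$$

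*Step 4: noise.* Choose $m$ so that $(1+\tau)L=\log(1/\sigma)+O(1)$. Then $\sigma/|A|\le e^{-L(2-o(1))}$ on $E$. Take as the design one pair of Taylor polynomials within $\sigma$ of $A$ and $B$ on $\overline{\mathbb D}$. By Step 2, with probability at least $3/4$,
$$|h\hat\theta-\log z|\le\frac{|B-A\log z|+C\sigma}{|A|-C\sigma}\le e^{-L(2-o(1))}=\sigma^{2/(1+\tau)+o(1)}.\qquad\square$$

### A.4. Proof of Theorem 3.3

**Lemma A.5.** *Let $p$ be a real polynomial of degree at most $2n$, and let $q\not\equiv0$ be a sum of squares of real polynomials of degree at most $n$. If $|p-q\log z|\le\eta q$ on $E$, then $\eta\ge h\mathcal E_n>0$.*

*Proof.* Take distinct $z_0,\dots,z_{2n+1}\in E$ and let $\Pi(z)=\prod_i(z-z_i)$, which is positive on $(-\infty,0]$. For any polynomials $p,q$ of degree at most $2n$, integration over a keyhole contour gives
$$\sum_i\frac{q(z_i)\log z_i-p(z_i)}{\Pi'(z_i)}=\int_{-\infty}^0\frac{q(x)}{\Pi(x)}\,dx.\tag{A.12}$$

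Let $B/A$ be the best approximant defining $\mathcal E_n$, in lowest terms, and let $n'=\max(\deg A,\deg B)$. Apply (A.12) with $n'$ in place of $n$, $p=AB$ and $q=A^2$. The right side is positive, so $\log z-B/A$ has at most $2n'+1$ zeros in $E$. In particular, $\mathcal E_n>0$.

By Chebyshev's alternation theorem [20], the error attains its maximum modulus with alternating signs at $n+n'+2$ points. It therefore has at least $n+n'+1$ zeros, which forces $n'=n$. Take these $2n+2$ alternation points as the $z_i$.

As in the classical eigenvalue form of the rational Remez algorithm, consider two inner products on polynomials of degree at most $n$:
$$(\varphi,\psi)_1=\int_{-\infty}^0\frac{\varphi\psi}\Pi\,dx,\qquad(\varphi,\psi)_2=\sum_i\frac{\varphi(z_i)\psi(z_i)}{|\Pi'(z_i)|}.$$
Identity (A.12) with $p=B\varphi$ and $q=A\varphi$ gives $(A,\varphi)_1=h\mathcal E_n(A,\varphi)_2$, where the sign is fixed by taking $\varphi=A$. So $A$ is a generalized eigenvector with eigenvalue $h\mathcal E_n$.

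Let $A_0$ minimize $(\varphi,\varphi)_1/(\varphi,\varphi)_2$. It has no zero $\zeta>0$, because replacing a factor $z-\zeta$ by $z+\zeta$ would decrease the quotient. Both $A$ and $A_0$ thus have constant sign on $E$, so $(A,A_0)_2\ne0$ and their eigenvalues coincide.

It follows that $(\varphi,\varphi)_1\ge h\mathcal E_n(\varphi,\varphi)_2$ for every $\varphi$. Summing over the squares in $q$ and using (A.12), we obtain
$$h\mathcal E_n\sum_i\frac{q(z_i)}{|\Pi'(z_i)|}\le\int_{-\infty}^0\frac q\Pi\,dx\le\eta\sum_i\frac{q(z_i)}{|\Pi'(z_i)|}.$$
The sum is positive, which proves the lemma. $\square$

For $\sigma=0$, apply Lemma A.5 to $p=\sum_jA_jB_j$ and $q=\sum_jA_j^2$. This gives the lower bound $\mathcal E_n$, and the best pair $(A,B)$ attains it.

For $\sigma>0$, Lemma A.1 holds with the same proof when $\mathbf x(z)=(z^{k-k_0})_{k=0}^n$. The polynomials $z^{2k_0}p$ and
$$z^{2k_0}q=\sum_jA_j^2+\sigma^2(\operatorname{tr}\mathbf Q)z^{2k_0}$$
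then satisfy the hypotheses of Lemma A.5 with $\eta=C_0h\epsilon$. Hence $\epsilon\ge\mathcal E_n/C_0$.

For the limit, divide $I$ into $n+1$ equal cells $[\ell_k,\ell_{k+1}]$ with midpoints $m_k$, $0\le k\le n$. Put
$$A(z)=\sum_{k=0}^ne^{-h(\ell_1+\dots+\ell_k)}z^k,\qquad B(z)=h\sum_{k=0}^nm_ke^{-h(\ell_1+\dots+\ell_k)}z^k.$$
At $z=e^{\lambda h}$, the ratio $B/(hA)$ is a weighted mean of the $m_k$ that is nondecreasing in $\lambda$. As $h\to\infty$, it converges to $m_k$ inside the $k$-th cell. Its uniform error therefore tends to half the cell length.

For small $\delta>0$ and large $h$, the error alternates in sign at the $2n+2$ points $\ell_k+\delta$ and $\ell_{k+1}-\delta$. Its modulus there tends to half the cell length minus $\delta$. A competitor with smaller error at all these points would agree with $B/A$ at $2n+1$ intermediate points. This is impossible for two distinct rational functions of degree at most $n$. Letting $\delta\downarrow0$ completes the proof. $\square$

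## References

[1] J. S. R. Park, A. H. Hashim, S. W. Cheung, Y. Choi, and Y. Shin, *WGFINNs: Weak formulation-based GENERIC formalism informed neural networks*, arXiv:2604.02601, 2026.

[2] M. Shinbrot, *On the analysis of linear and nonlinear dynamical systems from transient-response data*, NACA Technical Note 3288, 1954.

[3] D. A. Messenger and D. M. Bortz, *Weak SINDy: Galerkin-based data-driven model selection*, Multiscale Model. Simul., 19 (2021).

[4] D. M. Bortz, D. A. Messenger, and V. Dukic, *Direct estimation of parameters in ODE models using WENDy*, Bull. Math. Biol., 85 (2023).

[5] M. Kreider, J. Harlim, and D. Huang, *Learning dynamical systems from noisy data with weak-form kernel ridge regression*, arXiv:2607.00257, 2026.

[6] N. J.-B. Brunel, Q. Clairon, and F. d'Alché-Buc, *Parametric estimation of ordinary differential equations with orthogonality conditions*, J. Amer. Statist. Assoc., 109 (2014).

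[7] D. A. Messenger and D. M. Bortz, *Asymptotic consistency of the WSINDy algorithm in the limit of continuum data*, arXiv:2211.16000, 2022.

[8] R. Keller and Q. Du, *Discovery of dynamics using linear multistep methods*, SIAM J. Numer. Anal., 59 (2021).

[9] A. Tran and D. M. Bortz, *Weak form scientific machine learning: Test function construction for system identification*, arXiv:2507.03206, 2025.

[10] L. N. Trefethen, *Quantifying the ill-conditioning of analytic continuation*, BIT, 60 (2020).

[11] Y. Polyanskiy, A. T. Suresh, and Y. Wu, *Sample complexity of population recovery*, Proc. Conference on Learning Theory, 2017.

[12] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, American Mathematical Society, 1935.

[13] A. A. Gonchar and G. López Lagomasino, *On Markov's theorem for multipoint Padé approximants*, Math. USSR-Sb., 34 (1978).

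[14] L. Baratchart, V. A. Prokhorov, and E. B. Saff, *Best meromorphic approximation of Markov functions on the unit circle*, Found. Comput. Math., 1 (2001).

[15] J. Siciak, *Separately analytic functions and envelopes of holomorphy of some lower dimensional subsets of $\mathbb C^n$*, Ann. Polon. Math., 22 (1969).

[16] E. Mourre, *Absence of singular continuous spectrum for certain self-adjoint operators*, Comm. Math. Phys., 78 (1981).

[17] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[18] A. Carbery and J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett., 8 (2001).

[19] R. Hunt, B. Muckenhoupt, and R. Wheeden, *Weighted norm inequalities for the conjugate function and Hilbert transform*, Trans. Amer. Math. Soc., 176 (1973).

[20] D. Braess, *Nonlinear Approximation Theory*, Springer, 1986.
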